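\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Do Random Forests Give Optimal Prescriptions\\ in Multistage Optimization Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which random forests can serve as weight functions in multistage optimization problems with auxiliary covariates. We allow every axis-aligned splitting rule, including the greedy rule of CART. We prove that a forest trained on $N$ trajectories gives asymptotically optimal decisions in all multistage problems if and only if it is a consistent predictor and its trees have $o(N)$ leaves on average. Sufficiency requires no density, smoothness, or honesty, and it holds even when the decisions affect the uncertainty. Necessity holds for every distribution with atomless noise. Breiman's forest with a fixed leaf size is therefore not asymptotically optimal. Over $T$ periods, a fully grown bootstrap forest can incur $e^{T-1}$ times the optimal cost, and this is the exact worst case when it predicts consistently. We also find sharp tuning thresholds for greedy and random-split forests, and we show that out-of-bag weights remove the condition on the leaves. Finally, we bound the regret in finite samples by the prediction error of the forest plus a term that depends on the number of leaves.
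\end{abstract}

\section{Introduction}

A firm that plans inventory or prices over several periods rarely knows the distribution of demand. It usually has historical trajectories, and these often include covariates that are updated every period and help to forecast demand. \citet{BM}, building on \citet{BK}, proposed a direct way to use such data. A machine learning method assigns weights to the historical observations, and the weights replace the unknown conditional distributions in the dynamic programming recursion.

The appeal of this proposal is that one can plug in a predictor that is known to work well, such as the random forest of \citet{Breiman}. The theory, however, does not cover the forests used in practice. Bertsimas and McCord study trees whose cuts are balanced, partly random, and chosen without looking at the responses being averaged. They also require uniform covariates and leaves of polynomially growing size. They handle leaves of bounded size for a single stage, and they point out that their argument does not carry over to several stages.

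In this paper we ask whether a forest that predicts well also prescribes well, and we answer the question for every forest built from axis-aligned cuts. Good prediction is not enough. The missing condition concerns one number that can be read off the fitted model, the number of leaves per tree.

\subsection{Multistage Optimization and Weight Functions}

We use the model of \citet{BM}, extended so that decisions may affect the uncertainty. Each period $t=0,\ldots,T$ has four steps.
\begin{itemize}
\item An observation $u_t=(y_t,x_t)$ in a Euclidean space arrives. It consists of the uncertain quantity $y_t$ and the covariates $x_t$. Initially, $u_0=x_0$.
\item A decision $z_t\in Z_t(s_t,u_t)\subset W_t$ is chosen, where $s_t$ is the state and $s_0$ is given.
\item The cost $g_t(z_t)$ is paid, and the state becomes $s_{t+1}=f_t(z_t)$.
\item If $t<T$, the next observation is drawn from $P_{t+1}(\cdot\mid x_t,a_t(z_t))$. The \emph{treatment} $a_t(z_t)$ lies in a finite set $\mathcal A\subset\R$, for instance a menu of prices.
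\end{itemize}
If $|\mathcal A|=1$, we say there are no treatments. This is the case considered by Bertsimas and McCord. The optimal cost is $v^*(x_0)=Q_0(s_0;x_0)$, where $C_T(z;x)=g_T(z)$ and, writing $u=(y,x)$,
\begin{equation}\label{eq:true}
\begin{aligned}
Q_t(s;u)&=\min_{z\in Z_t(s,u)}C_t(z;x),\\
C_t(z;x)&=g_t(z)+\int Q_{t+1}(f_t(z);u')\,P_{t+1}(du'\mid x,a_t(z)).
\end{aligned}
\end{equation}
The kernels $P_t$ are unknown. We have $N$ trajectories $(U_0^i,A_0^i,\ldots,A_{T-1}^i,U_T^i)$, where $A_t^i$ is the treatment that was applied. From them we learn weight functions $w^t_j$, and we solve
\begin{equation}\label{eq:emp}
\begin{aligned}
\hat Q_t(s;u)&=\min_{z\in Z_t(s,u)}\hat C_t(z;x),\\
\hat C_t(z;x)&=g_t(z)+\sum_{j=1}^N w^{t+1}_j(x,a_t(z))\,\hat Q_{t+1}(f_t(z);U^j_{t+1}),
\end{aligned}
\end{equation}
with $\hat C_T=C_T$. The estimated cost is $\hat v_N(x_0)=\hat Q_0(s_0;x_0)$. The learned policy takes a minimizer $\hat z_t$ in (\ref{eq:emp}) in every period.

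\subsection{Related Work}

Guarantees for recursions such as (\ref{eq:emp}) are available for nearest neighbor and kernel weights under continuity assumptions \citep{BM,PH}. \citet{KM} study forests for single-stage problems, and \citet{SY} combine trees with decision-dependent uncertainty in two-stage programs. A closely related recursion, with forests grown on the estimated cost-to-go, is the fitted $Q$ iteration of \citet{EGW}.

Much is known about forests as predictors. There are consistency results for honest forests \citep{WA,BL} and for greedy forests in additive models \citep{SBV,KT}. For deep trees the picture is mixed. \citet{CSW} show that Breiman's forest with a fixed node size is inconsistent when there is one covariate. \citet{ABS} show that fully grown median forests are consistent when there are two or more. The failure that we identify is of a different kind. It occurs in every dimension and for every splitting rule, including rules that predict consistently.

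Its cause is look-ahead bias, which is familiar in least squares Monte Carlo. For linear regression in that setting, \citet{WLC} relate the bias to the ratio of regressors to paths and remove it by leaving one path out. To our knowledge, no necessary and sufficient condition was known for any adaptively grown forest.

Our proofs borrow several ideas. We count partitions in the manner of \citet{LN}, but we must avoid their factor $\log N$, which would leave a gap between necessity and sufficiency. Lemma \ref{lem:stone} plays the role that the geometric lemma of \citet{Stone} plays for nearest neighbors. Other sources are credited where they are used.

\subsection{Contributions and Structure}

Section \ref{sec:approach} defines the forests that we consider. Our results are as follows.
\begin{enumerate}
\item In Section \ref{sec:general}, we prove that asymptotic optimality in all multistage problems is equivalent to consistency together with $o(N)$ leaves per tree. Sufficiency covers the entire policy and decision-dependent uncertainty with finitely many treatments. \citet{BM} left decision dependence for future work.
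\item In Sections \ref{sec:random} and \ref{sec:greedy}, we apply this criterion. Fully grown honest forests are asymptotically optimal exactly when their subsamples have size $o(N)$. Greedy bootstrap forests, under an additivity condition that can always be arranged, are asymptotically optimal exactly when their leaf size, assumed to be $o(N)$, tends to infinity.
\item In Section \ref{sec:oob}, we show that with out-of-bag weights consistency alone is necessary and sufficient.
\item In Section \ref{sec:finite}, we give a finite sample regret bound for arbitrary splitting rules. We also show that fully grown bootstrap forests can lose a factor $e^{T-1}$. Appendix \ref{app} identifies the problem that they solve in the limit and shows that this factor is exact.
\item In Section \ref{sec:example}, we exhibit the failure in a small inventory problem.
\end{enumerate}

\section{Approach}\label{sec:approach}

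Fix one stage and write $(X^1,U^1),\ldots,(X^N,U^N)$ for its i.i.d.\ training pairs. Here $X\in\R^d$ stands for the current covariates together with the treatment, and $U$ is the next observation. We write $\mu$ for the distribution of $(X,U)$ and also for that of $X$.

\begin{definition}\label{def:forest}
A \emph{tree} has two parts. The first is a list of $r\le N$ \emph{draws} from $\{1,\ldots,N\}$, made uniformly with or without replacement. The second is a partition of $\R^d$ into \emph{leaves} by recursive cuts $\{x^{(l)}\le c\}$, $\{x^{(l)}>c\}$, such that every leaf contains a drawn point. If $j$ is drawn $n_j$ times and $L(x)$ is the leaf containing $x$, the weights of the tree are
\[
w_j(x)=\frac{n_j\one\{X^j\in L(x)\}}{\sum_i n_i\one\{X^i\in L(x)\}}.
\]
A \emph{forest} averages the weights of $B=B_N\ge1$ trees. We write $\ell_N$ for the expectation of its average number of leaves per tree.
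\end{definition}

We assume throughout that $r=r_N\to\infty$, and that the draws of each stage are independent of the data and the forests of later stages. The partitions are otherwise arbitrary. They may depend on all the data, on the draws, on the forests of later stages, and on further randomness. Taking $r=N$ without replacement gives the weights of \citet{BM}, which use every training point in a leaf however the tree was grown.

For a function $h$, we write $Ph(x)=\E[h(U)\mid X=x]$ and $\hat Ph(x)=\sum_j w_j(x)h(U^j)$.

\begin{definition}
A forest is \emph{consistent} if $\E\int|\hat Ph-Ph|\,d\mu\to0$ for every bounded measurable $h$.
\end{definition}

\begin{definition}
A forest is \emph{bagged} if its trees are i.i.d.\ given the data and each depends on the data only through the trajectories that it draws. We write $\alpha_N$ for the probability that a tree draws a given observation. The forest is \emph{fully grown} if every leaf contains exactly one distinct drawn observation.
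\end{definition}

The bootstrap has $r=N$ with replacement, so $\alpha_N\to1-1/e$. Two observations guide the analysis.
\begin{enumerate}
\item A single-stage problem evaluates the weights at a new point. The recursion (\ref{eq:emp}) also evaluates them at the training points. The weight $w_i(X^i)$ is the probability that the model continues along trajectory $i$, whose future the optimizer knows. In one tree these weights sum to one over each leaf, so
\begin{equation}\label{eq:trace}
\E\sum_{i=1}^N w_i(X^i)=\ell_N .
\end{equation}
\item The weights of a forest are the mean weights of one of its trees picked at random. To bound a convex function of the weights, it therefore suffices to treat a single tree.
\end{enumerate}

\subsection{Notation}

Table \ref{tbl} lists the remaining notation. The functions $\gamma$ and $\rho$ are increasing and tend to $0$ at $0$. We take all suprema to be measurable. We use the symmetrization and contraction inequalities and Massart's lemma \citep[ch.~26]{SSBD}. The last states that for a finite set $V\subset[-b,b]^n$ and independent random signs $\sigma_i$,
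\[
\E\max_{v\in V}\frac1n\sum_i\sigma_iv_i\le b\sqrt{2\log|V|/n}.
\]

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$\mu_N$ & Empirical distribution of the $N$ training pairs\\
$\mu^*$ & Distribution of the draws of a tree, with mass $n_j/r$ on pair $j$\\
\hline
$\mathcal G_m$ & Convex hull of the functions $\R^d\to[0,1]$ that are constant on the leaves\\
& of some recursive axis-aligned partition with at most $m$ leaves\\
\hline
$\gamma(q)$, $\rho(q)$ & $\gamma(q)=q\log\big(8ed(1+1/q)\big)$ and $\rho(q)=\sqrt{2\gamma(q)}$\\
\hline
\end{tabular}
\caption{Notation for a single stage.}\label{tbl}
\end{table}

\section{Asymptotic Optimality}

\begin{definition}\label{def:opt}
Let $X_0$ be a new initial covariate, independent of the training data. The method is \emph{asymptotically optimal} if the following hold.
\begin{enumerate}
\item The estimated cost converges: $\E|\hat v_N(X_0)-v^*(X_0)|\to0$.
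\item The regret of the first decision vanishes: $\E[C_0(\hat z_0;X_0)-v^*(X_0)]\to0$.
\item The expected total cost of the learned policy converges to $\E v^*(X_0)$.
\end{enumerate}
\end{definition}

\citet{BM} ask for convergence at almost every $x_0$, whereas we average over $X_0$. For bounded costs their notion implies the first two properties, so our negative results apply to it. They do not consider the third property.

\subsection{General Forest Weight Functions}\label{sec:general}

We make two assumptions in all that follows.

\begin{assumption}[Regularity]\label{as:reg}
The costs $g_t$ are bounded, and all minima are attained by measurable selections. For $t\ge1$, the family $\mathcal H_t=\{Q_t(f_{t-1}(z);\cdot):z\in W_{t-1}\}$ has a finite $\epsilon$-net in the supremum norm for every $\epsilon>0$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The trajectories are i.i.d. Given its past, $U^i_{t+1}$ has distribution $P_{t+1}(\cdot\mid X_t^i,A_t^i)$. Moreover, $\Pr(A_t^i=a\mid X_t^i)>0$ almost surely for every $a\in\mathcal A$.
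\end{assumption}

The nets exist if the sets $W_t$ are finite. They also exist under the compactness and equicontinuity assumptions of \citet{BM}. We assume no continuity in $x$ or $y$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Suppose that at every stage the forest is consistent and $\ell_N/N\to0$. Then the method is asymptotically optimal in every problem.
\item Conversely, take any pair $(X,U)$ such that the distribution of $U$ given $X$ is almost surely atomless, and any forest for this pair. Consider the problems with $T=2$, no treatments, constant $X_0$, $Y_1=X_1=X$, and $Y_2=U$, in which this forest supplies the weights $w^2$. If the regret of the first decision vanishes in all of them, then the forest is consistent and $\ell_N/N\to0$.
\end{enumerate}
\end{theorem}

For a single stage, consistency alone is necessary and sufficient, as we note after the proof. The second stage thus adds exactly one requirement, and further stages add none. Standard software fixes the node size by default \citep[see][]{CSW}. On continuous data this gives $\ell_N$ of order $N$, so these forests fail on every distribution of that kind.

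The proof uses two lemmas. The first shows that trees with few leaves cannot distinguish a sample from its population.

\begin{lemma}\label{lem:count}
\leavevmode
\begin{enumerate}
\item Recursive partitions with $m$ leaves, numbered from left to right, can assign $n$ given points to leaves in at most $2^{-m}e^{n\gamma(m/n)}$ ways.
\item Let $\nu_n$ be the empirical distribution of $n$ i.i.d.\ pairs with distribution $\nu$. Let $\psi(b,x,u)$ be bounded and $1$-Lipschitz in $b\in[0,1]$. For any random $\varphi\in\mathcal G_m$, however it depends on the sample,
\[
\Big|\E\int\psi(\varphi(x),x,u)\,d(\nu_n-\nu)\Big|\le2\rho(m/n).
\]
With $\mu^*-\mu$ in place of $\nu_n-\nu$, the bound is $4\rho(m/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $4^m$ shapes, $d^m$ choices of the coordinates to cut, and $\binom{n+m}{m}\le(e(1+n/m))^m$ choices of the number of points in each leaf. These data determine the assignment. Indeed, they give the number of points that each node sends to its left child. The sets $\{x^{(l)}\le c\}$ are nested, so this number determines which points are sent. This proves part 1. The count includes partitions with fewer leaves, since leaves may be empty here.

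A function with values in $[0,1]$ that is constant on leaves is a convex combination of indicators of unions of leaves. By part 1, these indicators take at most $e^{n\gamma(m/n)}$ patterns on the sample. Massart's lemma bounds the Rademacher average of $\mathcal G_m$ by $\rho(m/n)$. Symmetrization and contraction, applied to $\psi$ and to $-\psi$, give the first bound.

For draws without replacement, $\mu^*$ is the empirical distribution of $r$ i.i.d.\ pairs. For draws with replacement, apply the first bound to $\mu_N-\mu$ and, given the data, to $\mu^*-\mu_N$.
\end{proof}

The estimated cost-to-go will be wrong at a small fraction of the training points, and an adaptive tree might steer its weight toward those points. The second lemma shows that no tree can do so, even if it is fully grown.

\begin{lemma}\label{lem:stone}
Consider any tree and any random $e_1,\ldots,e_N\in[0,1]$ with $\E\frac1r\sum_jn_je_j\to0$. Let $\nu$ be absolutely continuous with respect to $\mu$. Let $\nu_N$ be the empirical distribution of $N$ i.i.d.\ points from $\nu$, which may depend on the training data in any way. Then $\bar e(x)=\sum_jw_j(x)e_j$ satisfies
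\[
\E\int\bar e\,d\nu\to0\qquad\text{and}\qquad\E\int\bar e\,d\nu_N\to0 .
\]
\end{lemma}

\begin{proof}
We first show that the indicator of a union of $q\ge1$ leaves lies in $\mathcal G_{(2d+1)q}$, however large the tree is. Keep only the cuts at nodes where both children contain one of the $q$ leaves. This gives a recursive partition with $q$ cells, each containing exactly one of these leaves. A leaf is a box, so $2d$ further cuts carve it out of its cell.

Choose $\eta=\eta_N\to0$ so slowly that the event $\Omega=\{\frac1r\sum_jn_je_j\le\eta^2\}$ has probability tending to one. On $\Omega$, let $F$ be the union of the leaves where $\bar e>\eta$. Otherwise let $F$ be empty. Since $\int\bar e\,d\mu^*=\frac1r\sum_jn_je_j$, we have $\mu^*(F)\le\eta$. Every leaf has $\mu^*$-mass at least $1/r$, so $F$ consists of at most $\eta r$ leaves. Hence $\one_F\in\mathcal G_m$ with $m=\lceil(2d+1)\eta r\rceil=o(r)$.

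By Lemma \ref{lem:count}, $\E\mu(F)\le\eta+4\rho(m/r)\to0$. Absolute continuity gives $\E\nu(F)\to0$. By Lemma \ref{lem:count} again, $\E\nu_N(F)\le\E\nu(F)+2\rho(m/N)\to0$. On $\Omega$ we have $\bar e\le\eta+\one_F$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with a bound used in both parts. Let $0\le h\le1$, and replace by zero the prediction of every tree with more than $m$ leaves. The result lies in $\mathcal G_m$. It differs from $\hat Ph$ by at most the fraction of such trees, whose mean is at most $\ell_N/m$. With $\nu$ and $\nu_N$ as above, Lemma \ref{lem:count} gives
\begin{equation}\label{eq:transfer}
\Big|\E\int|\hat Ph-Ph|\,d(\nu_N-\nu)\Big|\le2\rho(m/N)+2\ell_N/m .
\end{equation}
If $\ell_N/N\to0$, the right side tends to zero for $m=\lceil\sqrt{N\ell_N}\rceil$.

\emph{Part 1.} Let $D_t(x)=\sup_{z\in W_t}|\hat C_t(z;x)-C_t(z;x)|$. These functions are uniformly bounded, and $D_T=0$. Let $X_t$ belong to a new trajectory distributed as the training trajectories. We prove by backward induction that
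\begin{equation}\label{eq:induct}
\E D_t(X_t)\to0\qquad\text{and}\qquad\E\frac1N\sum_iD_t(X_t^i)\to0 .
\end{equation}
Put $e_j=D_{t+1}(X^j_{t+1})$. The minima in (\ref{eq:true}) and (\ref{eq:emp}) are over the same set, so $|\hat Q_{t+1}(s;U^j_{t+1})-Q_{t+1}(s;U^j_{t+1})|\le e_j$ for all $s$. If $\mathcal N$ is a finite $\epsilon$-net of $\mathcal H_{t+1}$, then
\begin{equation}\label{eq:rec}
D_t(x)\le2\epsilon+\sum_{a\in\mathcal A}\Big[\sum_jw_j^{t+1}(x,a)e_j+\max_{h\in\mathcal N}|\hat Ph-Ph|(x,a)\Big].
\end{equation}
Fix $a$. Let $\nu$ be the distribution of $(X_t,a)$ and $\nu_N$ the empirical distribution of the points $(X_t^i,a)$. By Assumption \ref{as:data}, $\nu$ is absolutely continuous with respect to the distribution $\mu$ of $(X_t,A_t)$.

The $e_j$ are independent of the draws of stage $t+1$. Thus $\E\frac1r\sum_jn_je_j=\E\frac1N\sum_je_j$, which tends to zero by induction. By Lemma \ref{lem:stone}, the first term in the brackets tends to zero in mean under both $\nu$ and $\nu_N$. The second term does so under $\nu$ by consistency and absolute continuity, and then under $\nu_N$ by (\ref{eq:transfer}). Since $\epsilon$ is arbitrary, (\ref{eq:induct}) follows.

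The first two quantities in Definition \ref{def:opt} are at most $\E D_0(X_0)$ and $2\E D_0(X_0)$. For the third, run the learned policy on a new trajectory, with observations $\tilde U_t$ and covariates $\tilde X_t$. Telescoping (\ref{eq:true}) shows that its expected cost exceeds $\E v^*(X_0)$ by
\[
\sum_t\E\big[C_t(\hat z_t;\tilde X_t)-Q_t(s_t;\tilde U_t)\big]\le2\sum_t\E D_t(\tilde X_t).
\]
Let $\lambda_t$ be the distribution of the covariates at time $t$ when treatments are chosen uniformly at random. Under any policy, the distribution of $\tilde X_t$ is at most $|\mathcal A|^t\lambda_t$. By Assumption \ref{as:data} and induction on $t$, $\lambda_t$ is absolutely continuous with respect to the distribution of $X_t$. Hence (\ref{eq:induct}) gives $\E D_t(\tilde X_t)\to0$.

\emph{Part 2.} Fix $0\le h\le1$ and $\epsilon>0$, and consider the following problem. At time $0$ we either stop and receive $\epsilon$, or continue. If we continue, we observe $X$, choose $\sigma\in\{-1,1\}$, and then pay $\sigma(h(U)-Ph(X))$. Formally, the feasible sets force $z_1=(\sigma,b)$ with $b=Ph(y_1)$ and $z_2=\sigma(h(y_2)-b)$, and $g_2(z_2)=z_2$. Assumption \ref{as:reg} holds.

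The true cost of continuing is $0$, so continuing has regret $\epsilon$. Its estimated cost is $-\sum_iw^1_ie_i$, where $e_i=|\hat Ph-Ph|(X^i)$. The hypothesis therefore gives $\Pr(\sum_iw_i^1e_i>\epsilon)\to0$ for every $\epsilon$. Because $X_0$ is constant, the first-stage trees have one leaf, and $\E\sum_iw_i^1e_i=\E\frac1N\sum_ie_i$. We conclude that
\begin{equation}\label{eq:insample}
\E\int|\hat Ph-Ph|\,d\mu_N\to0\qquad\text{for every measurable }0\le h\le1.
\end{equation}

Two conditionally independent copies of $U$ given $X$ are almost surely different. Hence for every $\epsilon>0$ there is a finite partition $\{H_l\}$ of the range of $U$ that puts them in the same cell with probability at most $\epsilon$. That is,
\begin{equation}\label{eq:cells}
\int\sum_l(P\one_{H_l})^2\,d\mu\le\epsilon .
\end{equation}
If $H(i)$ is the cell containing $U^i$, then
\[
w_i(X^i)\le\hat P\one_{H(i)}(X^i)\le P\one_{H(i)}(X^i)+\sum_l|\hat P\one_{H_l}-P\one_{H_l}|(X^i).
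\]
The mean of $P\one_{H(i)}(X^i)$ is the left side of (\ref{eq:cells}). Averaging over $i$ and using (\ref{eq:trace}) and (\ref{eq:insample}), we obtain $\ell_N/N\le\epsilon+o(1)$. Thus $\ell_N/N\to0$. Now (\ref{eq:transfer}) with $\nu=\mu$ turns (\ref{eq:insample}) into consistency.
\end{proof}

When $T=1$, the proof of part 1 needs only the first limit in (\ref{eq:induct}), which uses only consistency. For the converse, let the decision be $\sigma\in\{-1,0,1\}$ with cost $\sigma(h(U)-Ph(X))+\epsilon|\sigma|$. The regret is at least $\epsilon\Pr(|\hat Ph-Ph|(X)>\epsilon)$, so consistency is also necessary.

\subsection{Random-Split Weight Functions}\label{sec:random}

We now verify the conditions of Theorem \ref{thm:main} for specific forests. In this subsection and the next, the first cuts of each tree separate the treatments, if there are any. The stated rules govern the remaining cuts, which are on the covariates. We write $\mathcal P_K$ for the partition after $K$ levels of these remaining cuts. We start with the trees of \citet{WA}, which are those analyzed by \citet{BM}.

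\begin{definition}
Let the draws be made without replacement, and fix $\pi,\lambda>0$.
\begin{enumerate}
\item A tree is \emph{random-split} if, given the data and the earlier cuts, each cut is on any given covariate with probability at least $\pi/d$.
\item It is \emph{regular} with leaf size $k$ if each cut leaves at least $k$ of the node's draws, and at least a fraction $\lambda$ of them, on each side, and every node with $2k$ or more draws is cut.
\item A forest is \emph{honest} if its trees are i.i.d.\ given the data and each partition depends only on the values $X^j$ of the tree's draws, a random subsample of at most $r$ other observations, and an independent seed.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:random}
Suppose the trees are random-split and regular with $k=o(r)$. Suppose also that either
\begin{enumerate}
\item $k\to\infty$, or
\item the forest is honest, $B\to\infty$, and $r/(kN)\to0$.
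\end{enumerate}
Then the forest is consistent and $\ell_N/N\to0$, whatever the distribution. Using such a forest at every stage is asymptotically optimal.
\end{theorem}

Since $\ell_N\ge r/(2k)$, Theorem \ref{thm:main} shows that the condition $r/(kN)\to0$ cannot be weakened. In particular, the fully grown case $k=1$, which Bertsimas and McCord left open, works exactly when $r=o(N)$. Case 1 needs neither honesty nor a rate of growth for $k$.

Their proofs for trees rest on their Lemma 6, which asserts that the largest leaf diameter tends to zero. This assertion fails for $d\ge3$. Cut at the median of a uniformly chosen coordinate. The nodes that have never been cut on the first coordinate form a branching process with mean offspring $2(1-1/d)>1$. With probability bounded away from zero, some leaf therefore spans that entire coordinate. For this reason we work with averages over the leaves.

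\begin{lemma}\label{lem:local}
Pick a tree at random. Draw $X'$ from $\mu^*$, and draw $X''$ from $\mu^*$ restricted to the cell of $\mathcal P_K$ containing $X'$. Suppose the distribution of $U$ given $X=x$ depends on $x$ only through a vector $\theta(x)$, and
\begin{equation}\label{eq:local}
\lim_{K\to\infty}\limsup_{N\to\infty}\E\min\{1,\|\theta(X')-\theta(X'')\|\}=0 .
\end{equation}
Then the forest is consistent if its trees have at most $m=o(r)$ leaves. It is also consistent if it is honest, $r=o(N)$, and $B\to\infty$.
\end{lemma}

\begin{proof}
Let $0\le h\le1$. Both $X'$ and $X''$ have distribution $\mu$, and $Ph$ can be approximated in $L^1(\mu)$ by bounded Lipschitz functions of $\theta$. Hence (\ref{eq:local}) holds with $Ph$ in place of $\theta$. Let $K=K_N\to\infty$ so slowly that $2^K=o(r)$ and $\E|Ph(X')-Ph(X'')|\to0$. Let $\varphi$ be the $\mu^*$-mean of $Ph$ on each cell of $\mathcal P_K$. Then $\E\int|\varphi-Ph|\,d\mu^*\to0$, and Lemma \ref{lem:count} gives the same under $\mu$. Since $\varphi$ is constant on leaves,
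\[
\Big|\sum_jw_j(x)Ph(X^j)-Ph(x)\Big|\le\sum_jw_j(x)|Ph-\varphi|(X^j)+|\varphi-Ph|(x).
\]
By Lemma \ref{lem:stone}, this tends to zero in mean.

It remains to bound $\zeta(x)=\sum_jw_j(x)(h(U^j)-Ph(X^j))$. In the first case, take one tree and let $F=\{\zeta>0\}$. Both $|\zeta|$ and $\one_F$ lie in $\mathcal G_m$, and
\[
\int|\zeta|\,d\mu^*=\int(2\cdot\one_F-1)(h-Ph)\,d\mu^* .
\]
The last integrand has integral zero under $\mu$. Two applications of Lemma \ref{lem:count} give $\E\int|\zeta|\,d\mu\le12\rho(m/r)\to0$.

In the second case, honesty gives $\E\zeta(x)=0$ for each tree. The conditional mean of $\zeta(x)$ given the data is a U-statistic of order at most $2r$ with kernel bounded by one. Its variance is at most $2r/N$ \citep{Hoeffding}. For the forest we obtain $\E\zeta(x)^2\le2r/N+1/B\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
A tree has at most $r/k+|\mathcal A|$ leaves, so $\ell_N/N\to0$. We verify (\ref{eq:local}) with $\theta(x)=x$, by an argument used for median trees in \citet[ch.~20]{DGL}.

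Fix a covariate $l$ and a threshold $c$. Let $M_K$ be the $\mu^*$-mass of the cells of $\mathcal P_K$ that contain draws with $x^{(l)}\le c$ and draws with $x^{(l)}>c$. When such a cell is cut on covariate $l$, one of its children loses this property, and that child has at least a fraction $\lambda$ of the mass. Since $k=o(r)$, all nodes in the first $K$ levels are cut with probability tending to one. Therefore
\[
\E M_K\le(1-\lambda\pi/d)^K+o(1).
\]
This bounds the probability that the threshold separates $X'$ from $X''$. Applying it to a fine grid of thresholds in a large cube gives (\ref{eq:local}).

In case 1, the trees have $o(r)$ leaves. In case 2, every subsequence has a further subsequence along which $k\to\infty$ or $r=o(N)$. Lemma \ref{lem:local} applies in each situation.
\end{proof}

\subsection{Greedy Weight Functions}\label{sec:greedy}

We next consider Breiman's algorithm with minimum leaf size $k$. It is trained on a target vector $R$, a function of $(X,U)$ with $\E\|R\|^2<\infty$. At each node it picks a uniformly random subset of the covariates, of a fixed positive size. A cut is \emph{admissible} if it leaves at least $k$ distinct drawn observations on each side. Among the admissible cuts on the chosen covariates, the algorithm takes one that most reduces the sum of squared deviations of $R$. It stops when there is no admissible cut.

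Greedy trees are not consistent for all distributions \citep{BDL}, so some condition is needed.

\begin{assumption}[Additivity]\label{as:add}
Each covariate has a continuous distribution. There is a matrix $\Lambda$ such that, for each treatment, $\theta(x)=\E[\Lambda R\mid X=x]$ is a sum of square integrable functions of one covariate each. The distribution of $U$ given $X=x$ depends on $x$ only through $\theta(x)$ and the treatment.
\end{assumption}

Suppose that $R=U_t$ and $\E[X_t\mid X_{t-1}]$ is an invertible linear function of $X_{t-1}$, as in the experiments of \citet{BM}. Then a suitable $\Lambda$ exists however $Y_t$ depends on the covariates. One can also always obtain a suitable $\Lambda$ by appending the arctangents of the current covariates to the target.

\begin{theorem}\label{thm:greedy}
Suppose Assumption \ref{as:add} holds, $k\to\infty$, and $k=o(r)$. Then the greedy forest is consistent and $\ell_N/N\to0$. Using such a forest at every stage is asymptotically optimal.
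\end{theorem}

For the bootstrap, $\ell_N\ge\alpha_NN/(2k)$, so the condition $k\to\infty$ is necessary by Theorem \ref{thm:main}. The proof adapts the bound on the gain of a greedy cut from \citet{KT}.

\begin{proof}
A tree has at most $r/k+|\mathcal A|=o(r)$ leaves. The points $X'$ and $X''$ have the same treatment. By Lemma \ref{lem:local}, it suffices to prove (\ref{eq:local}) for each component of $\theta$. We may thus assume that $\Lambda$ is a single row of unit norm, and we write $S=\Lambda R$. Norms and inner products of functions below are those of $L^2(\mu^*)$, and $\Pi_l$ is the projection onto functions constant on the cells of $\mathcal P_l$.

For a cell $L$, let $\Delta_L$ be the largest reduction in the $\mu^*$-integrated squared deviation of $R$ achieved by an admissible cut on any covariate, or zero if there is none. The best covariate is offered with probability at least $1/d$, and the expected total reduction is at most $\E\|R\|^2$. For given $K$ and $N$, there is therefore a level $l<K$ with
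\begin{equation}\label{eq:gain}
\E\sum_{L\in\mathcal P_l}\Delta_L\le d\,\E\|R\|^2/K .
\end{equation}

Let $L\in\mathcal P_l$, let $H$ be a half-space $\{x^{(j)}\le c\}$ for a covariate $j$, and put $\kappa=\langle S-\Pi_lS,\one_{L\cap H}\rangle$. Cutting $L$ along $H$ reduces the squared deviation of $S$, and hence that of $R$, by at least $\kappa^2/\mu^*(L)$. If the cut is admissible, then $|\kappa|\le\sqrt{\mu^*(L)\Delta_L}$. Otherwise one side has fewer than $k$ distinct draws, so its mass is at most $\delta=(k\sum_jn_j^2)^{1/2}/r$, and $|\kappa|\le\|S\|\sqrt\delta$. Since $\E\sum_jn_j^2\le2r$, we have $\E\delta\to0$.

Given $\epsilon>0$, choose $\tilde\theta$ within $\epsilon$ of $\theta$ in $L^2(\mu)$ that is, for each treatment, a constant plus a finite linear combination of indicators of such half-spaces. Let $c_\epsilon$ be the sum of the absolute values of their coefficients, and let $\varphi=\tilde\theta-\Pi_l\tilde\theta$. The bounds on $\kappa$, the Cauchy--Schwarz inequality, and (\ref{eq:gain}) give, as $N\to\infty$,
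\[
\E\langle S,\varphi\rangle=\E\langle S-\Pi_lS,\tilde\theta\rangle\le c_\epsilon\sqrt{d\,\E\|R\|^2/K}+o(1).
\]
The function $\varphi$ is bounded and is constant on the leaves of a recursive partition of bounded size. The variable $S-\theta$ is integrable and has conditional mean zero. After truncating it, Lemma \ref{lem:count} gives $\E\langle S-\theta,\varphi\rangle\to0$. Moreover,
\[
\langle\theta,\varphi\rangle=\|\varphi\|^2+\langle\theta-\tilde\theta,\varphi\rangle\ge\tfrac12\|\varphi\|^2-\tfrac12\|\theta-\tilde\theta\|^2 .
\]
Therefore $\E\|\varphi\|^2\le\epsilon^2+2c_\epsilon\sqrt{d\,\E\|R\|^2/K}+o(1)$. Finally, $\mathcal P_K$ refines $\mathcal P_l$, so
\[
\E|\theta(X')-\theta(X'')|^2=2\E\|\theta-\Pi_K\theta\|^2\le2\E\|\theta-\Pi_l\tilde\theta\|^2\le4\epsilon^2+4\E\|\varphi\|^2 .
\]
Letting $N\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ proves (\ref{eq:local}).
\end{proof}

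\subsection{Out-of-Bag Weight Functions}\label{sec:oob}

One may prefer deep trees because they predict well. They can be kept if the recursion is changed. Let $w^{-i}$ be the average of the weights of the trees that do not draw observation $i$, or the ordinary weights if there is no such tree. The \emph{out-of-bag recursion} is (\ref{eq:emp}) with $w^{-i}$ used whenever the cost-to-go is evaluated on training trajectory $i$. At new observations it uses the ordinary weights. No additional trees are needed.

\begin{theorem}\label{thm:oob}
Suppose the forests are bagged, $B\to\infty$, and $\limsup\alpha_N<1$. If the forest of every stage is consistent, then the out-of-bag recursion is asymptotically optimal in every problem, whatever the number of leaves. Conversely, if its first decision has vanishing regret in all the problems of part 2 of Theorem \ref{thm:main}, then the forest considered there is consistent.
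\end{theorem}

The following lemma replaces (\ref{eq:transfer}). Its proof uses the stability of bagging discovered by \citet{SBW}.

\begin{lemma}\label{lem:oob}
Consider a bagged forest with $B\to\infty$ and $\limsup\alpha_N<1$. Let $\tilde X^i\in\R^d$ and $h^i\in[0,1]$ be fixed functions of trajectory $i$, and let $\nu$ be the distribution of $\tilde X^i$. For every measurable $\phi:\R^d\to[0,1]$,
\[
\E\frac1N\sum_i\Big|\sum_jw_j^{-i}(\tilde X^i)h^j-\phi(\tilde X^i)\Big|-\E\int\Big|\sum_jw_jh^j-\phi\Big|\,d\nu\to0 .
\]
\end{lemma}

\begin{proof}
Condition on the data, and let $\varphi(x)$ be the prediction of one tree. Let $G(x)$ be its mean, and let $G^{-i}(x)$ be its mean given that $i$ is not drawn. The number of trees that do not draw $i$ tends to infinity in probability. We may therefore replace the two weighted sums by $G^{-i}$ and $G$, at a cost of $o(1)$. The function $G^{-i}$ does not depend on trajectory $i$, so
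\[
\E|G^{-i}-\phi|(\tilde X^i)=\E\int|G^{-i}-\phi|\,d\nu .
\]
Let $O_i$ indicate that $i$ is not drawn. These indicators are exchangeable and nonpositively correlated, so their covariance matrix has norm at most $\alpha_N(1-\alpha_N)N/(N-1)$. We have $G^{-i}(x)-G(x)=\mathrm{Cov}(\varphi(x),O_i)/(1-\alpha_N)$ and $\mathrm{Var}\,\varphi(x)\le1/4$. Hence, for every $x$,
\[
\frac1N\sum_i\big(G^{-i}(x)-G(x)\big)^2\le\frac{\alpha_N}{4(N-1)(1-\alpha_N)}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oob}]
We repeat the proof of Theorem \ref{thm:main}, with the out-of-bag error on trajectory $i$ in place of $D_t(X_t^i)$. This error satisfies (\ref{eq:rec}) with the weights $w^{-i}$. The second term in the brackets is handled by Lemma \ref{lem:oob}. For the first term, fix $0<c<1-\limsup\alpha_N$. With probability tending to one, at least $cB$ trees do not draw a given $i$, and then $w_j^{-i}\le w_j/c$. Lemma \ref{lem:stone} therefore applies as before. The rest of part 1 is unchanged.

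For the converse, the argument of part 2 gives (\ref{eq:insample}) with out-of-bag weights. Lemma \ref{lem:oob} turns this into consistency.
\end{proof}

\section{Finite Sample Guarantees}\label{sec:finite}

In this section there are no treatments, and we return to the recursion (\ref{eq:emp}). We define the prediction error of the forest of stage $t$ at a new point by
\[
\mathrm{err}_t=\E\int\sup_{h\in\mathcal H_t}|\hat Ph-Ph|\,d\mu .
\]

\begin{theorem}\label{thm:finite}
Suppose the cost accumulated from any state onward lies in $[0,1]$, and each $\mathcal H_t$ has an $\epsilon$-net of size at most $M$. Suppose every tree has at most $m$ leaves and uses all training points, that is, $r=N$ without replacement. Let $d$ be the largest number of covariates at any stage. Then, for any splitting rule and any distribution,
\[
\E[C_0(\hat z_0;X_0)-v^*(X_0)]\le2\sum_{t=1}^T\mathrm{err}_t+cT\Big(\epsilon+\big(\gamma(m/N)\log2M\big)^{1/4}\Big),
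\]
where $c$ is a universal constant.
\end{theorem}

If the value functions are Lipschitz in a bounded $p$-dimensional decision, then $\log M=O(p\log(1/\epsilon))$. The finite sample bound of \citet{BM} concerns nearest neighbors and has $d$ in the exponent. Here the last term depends on $d$ only through $\log d$, so any advantage that the forest has as a predictor in high dimension passes to the decisions. We do not claim that the exponent $1/4$ is optimal.

The proof needs a version of (\ref{eq:transfer}) for many functions at once. We obtain it by Maurey's sampling argument \citep{Pisier}.

\begin{lemma}\label{lem:vector}
For a forest as in Theorem \ref{thm:finite} and functions $0\le h_1,\ldots,h_M\le1$, let $\Phi=\max_l|\hat Ph_l-Ph_l|$. Then $\E\int\Phi\,d(\mu_N-\mu)\le c'(\gamma(m/N)\log2M)^{1/4}$ for a universal constant $c'$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(m/N)$. We may assume that $\gamma\log2M\le1$. We may also replace $\mu$ by the empirical distribution $\mu_N'$ of an independent second sample.

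Sample $J$ trees from the forest with replacement, and define $\Phi_1$ as $\Phi$ but with these trees only. At every $x$, Hoeffding's lemma gives $\E|\Phi_1(x)-\Phi(x)|\le\sqrt{\log(2M)/(2J)}$, where the mean is over this sampling.

Next, define $\Phi_2$ by replacing each leaf mean in $\Phi_1$ by the mean over the two samples pooled. If $h_l$ has training mean $b$ and pooled mean $\bar b$ on a leaf $L$, then
\[
(\mu_N+\mu_N')(L)\,|\bar b-b|=\Big|\int_L(h_l-b)\,d(\mu_N-\mu_N')\Big| .
\]
The right side is convex in $b$, so it is at most its value at $b=0$ or $b=1$. Consequently
\[
\int|\Phi_1-\Phi_2|\,d(\mu_N+\mu_N')\le\max_\phi\int\phi\,d(\mu_N-\mu_N'),
\]
where $\phi$ ranges over the functions that equal one of $\pm h_l$, $\pm(h_l-1)$ on each leaf of some partition with $m$ leaves.

By Lemma \ref{lem:count}, there are at most $e^{2N\gamma}(4M)^m$ such functions on the pooled sample, and $\Phi_2$ is one of at most $e^{2JN\gamma}$ functions there. Neither family changes when the $i$th points of the two samples are swapped. Applying Massart's lemma to random swaps, we obtain
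\[
\E\int\Phi\,d(\mu_N-\mu_N')\le\sqrt{2\log(2M)/J}+2\sqrt{4\gamma+2(m/N)\log4M}+2\sqrt{J\gamma}.
\]
Since $m/N\le\gamma$, the choice $J=\lceil\sqrt{\log(2M)/\gamma}\rceil$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\delta_t=\E\frac1N\sum_iD_t(X_t^i)$, so that $\delta_T=0$. Because every tree uses all training points, $\sum_iw_j(X^i)=1$ for each $j$. Averaging (\ref{eq:rec}) over the training points and applying Lemma \ref{lem:vector} gives
\[
\delta_t\le\delta_{t+1}+\mathrm{err}_{t+1}+2\epsilon+c'(\gamma(m/N)\log2M)^{1/4}.
\]
The function $x\mapsto\sum_jw_j^1(x)D_1(X_1^j)$ lies in $\mathcal G_m$. By (\ref{eq:rec}) and Lemma \ref{lem:count},
\[
\E D_0(X_0)\le\delta_1+2\rho(m/N)+\mathrm{err}_1+2\epsilon .
\]
The regret is at most $\min\{1,2\E D_0(X_0)\}$, and the claim follows by summing over $t$.
\end{proof}

We now quantify what can happen when the condition on the leaves fails.

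\begin{theorem}\label{thm:lower}
Let $T\ge2$, and let $Y_1,\ldots,Y_T$ be i.i.d.\ uniform on $[0,1]$ and independent of the covariates. Suppose the forests are bagged and fully grown, with any splitting rule. For $0<\epsilon<\alpha_N$, there is a problem with finite decision sets and total cost in $[0,1]$ such that, with probability at least $1-NTe^{-2B\epsilon^2}$,
\[
v^*(x_0)\le(1-\alpha_N+\epsilon)^{T-1}\quad\text{and}\quad C_0(\hat z_0;x_0)\ge1-\epsilon\quad\text{for all }x_0 .
\]
\end{theorem}

\begin{proof}
Divide $[0,1]$ into $M\ge T/\epsilon$ equal intervals. At time $0$ we either pay $\beta=(1-\alpha_N+\epsilon)^{T-1}$ and stop, or continue. If we continue, then at each time $t=1,\ldots,T-1$ we guess the interval containing $Y_{t+1}$. We pay $1$ at the end if every guess was wrong. Thus $v^*\le\beta$, and the true cost of continuing is $(1-1/M)^{T-1}\ge1-\epsilon$.

A fully grown tree that draws $i$ puts all its weight on $i$ when evaluated at $X_t^i$. By Hoeffding's inequality, with the stated probability, $w_i^{t+1}(X_t^i)>\alpha_N-\epsilon$ for all $i$ and $t$. On trajectory $i$, the recursion may guess the interval containing $Y^i_{t+1}$. In the model each such guess is wrong with probability less than $1-\alpha_N+\epsilon$. The estimated cost of continuing is then less than $\beta$, so $\hat z_0$ continues.
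\end{proof}

For the bootstrap, $1-\alpha_N\le1/e$. With enough trees, the prescribed decision therefore costs nearly $e^{T-1}$ times the optimum, at every sample size.

\section{An Inventory Example}\label{sec:example}

The failure is not confined to guessing problems. Suppose that at time $2$ there is one unit of demand with probability $2/3$, and none otherwise. We may buy $z_0\in[0,1]$ units at time $0$ at price $7$, and $z_1\in[0,1-z_0]$ units at time $1$ at price $8$. Each unit of shortage costs $12$. There are no covariates at time $0$. The covariates at time $1$ are continuous and independent of demand.

A unit not bought at time $0$ costs $\min\{8,12\cdot\frac23\}=8$. The optimal decision is thus $z_0=1$, at cost $7$. The sample average approximation, which ignores the covariates, finds it with probability tending to one.

Now use Breiman's bootstrap forest, grown until demand is constant on every leaf, with $B\to\infty$. Let $\hat p_i$ be its estimated probability of demand at $X_1^i$. The recursion prices a unit not bought at time $0$ at $\sum_iw_i^1\min\{8,12\hat p_i\}$. If trajectory $i$ has no demand, every tree that draws $i$ predicts zero, so $\hat p_i\le1/e+o_P(1)$. The estimated price is therefore at most
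\[
\frac23\cdot8+\frac13\cdot\frac{12}{e}+o_P(1)<6.81+o_P(1).
\]
With probability tending to one, the method buys nothing at time $0$ and incurs expected cost $8$, which is $14\%$ above the optimum. It waits for information that the covariates do not contain. By Theorem \ref{thm:greedy} with $\Lambda=0$, any leaf size with $k\to\infty$ and $k=o(N)$ removes the error.

\section{Conclusion}

We have characterized the forests for which weighted dynamic programming is asymptotically optimal. They are the consistent forests with $o(N)$ leaves per tree. In practice, a forest tuned only for prediction should not be inserted into the recursion unchanged. One should make the number of leaves small relative to $N$, or use out-of-bag weights at the training points. With either change, multistage optimality reduces to a question about one-step prediction.

Our positive results give convergence in mean over the initial covariates. Almost sure convergence at individual values of $x_0$ remains open in this generality. So do the optimal exponent in Theorem \ref{thm:finite} and the extensions to oblique cuts and continuous treatments.

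\appendix

\section{Additional Results on Fully Grown Forests}\label{app}

Here we identify the problem that a consistent, fully grown forest solves in the limit. It is an information relaxation in the sense of \citet{BSS}. The decision maker holds a forecast of the entire future. In each period the forecast comes true with probability $\alpha$, and otherwise the future is drawn afresh.

Assume there are no treatments, and write $u_{t:T}=(u_t,\ldots,u_T)$. Let $Q_T^\alpha=Q_T$, and for $1\le t<T$ let
\begin{align*}
Q_t^\alpha(s;u_{t:T})=\min_{z\in Z_t(s,u_t)}\Big\{&g_t(z)+\alpha Q^\alpha_{t+1}(f_t(z);u_{t+1:T})\\
&+(1-\alpha)\E[Q^\alpha_{t+1}(f_t(z);U_{t+1:T})\mid X_t=x_t]\Big\}.
\end{align*}
Finally, let $C_0^\alpha(z;x)=g_0(z)+\E[Q_1^\alpha(f_0(z);U_{1:T})\mid X_0=x]$.

\begin{theorem}\label{thm:limit}
Suppose the sets $W_t$ are finite, the costs are nonnegative, and the kernels $P_t$ are atomless. Suppose the forest of each stage $t$ is trained on the pairs $(X_{t-1}^i,U_t^i)$ only and is bagged, fully grown, and consistent, with $B\to\infty$ and $\alpha_N\to\alpha<1$. Then $\E|\hat C_0(z;X_0)-C_0^\alpha(z;X_0)|\to0$ for every $z$, and
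\[
\limsup_{N\to\infty}\E\,C_0(\hat z_0;X_0)\le(1-\alpha)^{-(T-1)}\,\E v^*(X_0).
\]
\end{theorem}

\begin{proof}
We first show that the forest of stage $t$ is also consistent for functions $0\le h(U_{t:T})\le1$ of the entire future. Let $\bar h(U_t)=\E[h\mid U_t]$. Given the training pairs of this stage and the forest, the differences $h(U^j_{t:T})-\bar h(U_t^j)$ are independent and centered. Their weighted sum at $x$ thus has second moment at most $\E\max_jw_j(x)$. For the partition in (\ref{eq:cells}), we have $\max_jw_j\le\max_l\hat P\one_{H_l}$. By consistency,
\[
\limsup_N\E\int\max_jw_j\,d\mu\le\int\max_lP\one_{H_l}\,d\mu\le\sqrt\epsilon .
\]
The weighted sum therefore vanishes, and consistency for $\bar h$ gives consistency for $h$.

Let $e_t^i$ be the maximum of $|\hat Q_t(s;U_t^i)-Q_t^\alpha(s;U^i_{t:T})|$ over the finitely many states $s$, so that $e_T^i=0$. Let $\beta_i$ be the fraction of the trees of stage $t+1$ that draw $i$. Then $\E|\beta_i-\alpha|\to0$, and
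\[
w_j(X_t^i)=\beta_i\one\{j=i\}+(1-\beta_i)w_j^{-i}(X_t^i).
\]
Hence $e_t^i$ is at most the sum of three terms: $\sum_jw_j(X_t^i)e^j_{t+1}$, a constant times $|\beta_i-\alpha|$, and the out-of-bag prediction errors at $X_t^i$ of the finitely many functions $Q^\alpha_{t+1}(s;\cdot)$. Lemmas \ref{lem:stone} and \ref{lem:oob} give $\E\frac1N\sum_ie_t^i\to0$ by backward induction. At time $0$, Lemma \ref{lem:stone} and consistency give the first claim.

Since costs are nonnegative, backward induction gives $Q_t^\alpha\ge(1-\alpha)^{T-t}Q_t$. Exchanging the minimum and the expectation gives $\E[Q_t^\alpha(s;U_{t:T})\mid U_t]\le Q_t(s;U_t)$, again by induction. Thus $(1-\alpha)^{T-1}C_0\le C_0^\alpha\le C_0$. The decision $\hat z_0$ minimizes $C_0^\alpha$ up to an error that vanishes in mean, so the second claim follows.
\end{proof}

It remains to check that such forests exist. \citet{ABS} give an example without resampling. The following construction also covers the bootstrap.

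\begin{proposition}\label{prop:exist}
Let $X$ be uniform on $[0,1]^2$, let $r=N$ with or without replacement, and let $B\to\infty$. There is a bagged, fully grown forest that is consistent for every distribution of $U$ given $X$.
\end{proposition}

\begin{proof}
Let $M=\lceil\frac14\log_2N\rceil$. Each tree picks $I$ uniformly from $\{1,\ldots,M\}$ and cuts the square into $q=2^{M+I}$ equal vertical strips. It then cuts each strip midway between vertically consecutive drawn points. If some strip is empty, which has probability $o(1)$, it uses any fully grown partition based on the covariates.

With probability tending to one there are at least $N/2$ distinct draws. Fix $c>0$ and take a new point $X$. With probability at least $1-e^{-c/2}-o(1)$, the drawn point in its leaf is within $1/q$ of $X$ horizontally and within $cq/N$ vertically. In particular, that point converges to $X$ in probability. Hence $\sum_jw_j(X)\phi(X^j)\to\phi(X)$ in mean for continuous $\phi$. By Lemma \ref{lem:stone} and approximation in $L^1(\mu)$, the same holds for $\phi=Ph$.

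Suppose two trees, with indices $I$ and $I'$, both meet these distance bounds and select the same training point. That point then lies in a rectangle centered at $X$ of area $4c\,2^{-|I-I'|}/N$. This has probability at most $4c\,\E2^{-|I-I'|}\le12c/M$. Therefore
\[
\E\sum_jw_j(X)^2\le1/B+2e^{-c/2}+12c/M+o(1).
\]
Since $c$ is arbitrary, the left side tends to zero. The weights do not depend on the responses, so $\sum_jw_j(X)(h(U^j)-Ph(X^j))\to0$ in mean square.
\end{proof}

Theorem \ref{thm:lower} applies to this forest. Consistency therefore does not imply the condition on the leaves in Theorem \ref{thm:main}, and for the bootstrap the factor $e^{T-1}$ in Theorem \ref{thm:limit} cannot be improved.

\end{document}
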